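# Resilient Observation Selection Reduces to Finding Attacks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A designer selects sensors to predict a Gaussian target, and an adversary then disables $K$ of them. We show that, when extra sensors are allowed, the designer's problem reduces to the adversary's. Suppose that sensor noises are independent and that signal-to-noise ratios are at most $\kappa$. With an expected polynomial number of calls to an optimal-attack oracle, our algorithm selects $O((1+\kappa/\varepsilon)N)$ sensors whose worst-case posterior variance is within a factor $1+\varepsilon$ of that of the best $N$ sensors. With only $(1+\delta)N$ sensors, where $0<\delta\le1$, it achieves a factor $O((1+\kappa)/\delta^6)$. These factors do not depend on $K$, the number of candidates, or the dimension, and no submodularity is assumed. An approximate oracle costs only its own approximation factor. The algorithm also handles networks in which some sensors are already installed. For such networks we prove that, unless NP = RP, the overhead $1+\kappa/\varepsilon$ has the optimal order and the oracle cannot be dispensed with.**

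## I. Introduction

An operator who monitors a road network or a power grid needs predictions that stay accurate when sensors are jammed or destroyed. Laszka, Vorobeychik, and Koutsoukos [1] formalized this need as *resilient observation selection*: choose $N$ observations of a Gaussian process to minimize the posterior variance of a target after the worst removal of $K$ of them. They proved that both selecting and attacking are NP-hard. In their experiments, however, attacks were easy to find: a greedy attack came within 4% of optimal. Their selection algorithm accordingly uses an attack routine as a subroutine.

This raises the question of whether the ability to find good attacks is enough to design a provably good network. The guarantee in [1] does not answer it, because it depends on a resilient submodularity ratio for which no general lower bound is given. It also bounds the *reduction* in variance, as do the later guarantees for deletion-robust selection. A constant fraction of the optimal reduction can leave a variance arbitrarily many times the optimal one.

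We answer the question for sensors with independent noise and signal-to-noise ratio at most $\kappa$. Our main result, Theorem 2, is an algorithm that proposes selections to an arbitrary attacker and learns from the replies. Let OPT be the best worst-case variance achievable with $N$ sensors. The first two rows below are its guarantees with an optimal attacker. The other rows, from Theorem 1, hold unless NP = RP and use instances with some sensors already installed.

| Attack oracle | Sensors | Variance / OPT | Expected polynomial time |
|---|---|---|---|
| optimal | $O(1+\kappa/\varepsilon)\,N$ | $1+\varepsilon$ | possible |
| optimal | $(1+\delta)N$ | $O((1+\kappa)/\delta^6)$ | possible |
| optimal | $\kappa N/(10\varepsilon)$, for $\kappa\ge12\varepsilon$ | $1+\varepsilon$ | impossible |
| nearly optimal | $N$ | any constant | impossible |
| none | any fixed power of $N$ | $\sqrt N$ | impossible |

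The algorithm and the benchmark face the same $K$, and each candidate can be selected only once. With a corresponding oracle, the same overhead covers any family of targets and attack sizes at once, including operation with no attack (Corollary 1).

The proof turns each successful attack into a linear inequality that every good selection satisfies. The main difficulty is to round a fractional selection so that it respects these inequalities without losing a logarithmic factor. We repair the rounding whenever an attack exposes a defect. A Fourier representation then lets a single estimate bound the total cost of any sequence of repairs to a sample.

Section II reviews earlier work, and Section III defines the model. Section IV contains the results, and Section V concludes. The hardness proofs are in the Appendix.

## II. Related Work

### A. Observation Selection

Without attacks, Das and Kempe gave algorithms for structured covariances [2] and bounded the variance reduction of the greedy algorithm through the submodularity ratio [3]. Krause et al. [4] match the optimum for a list of submodular objectives using logarithmically more sensors. Listing one objective per attack takes time exponential in $K$ and gives an overhead bound that grows like $K\log n$, where $n$ is the number of candidates.

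For submodular objectives, Orlin et al. [5] and Bogunovic et al. [6] obtain constant factors when $K$ is small relative to $N$. Tzoumas et al. [7] treat every $K$ in terms of curvature. Bogunovic, Zhao, and Cevher [8] allow non-submodular objectives, including variance reduction, with bounds that involve further parameters such as subadditivity and superadditivity ratios. The algorithms in [5]–[8] need neither an oracle nor extra sensors, but they do not approximate the posterior variance. For Kalman filtering, Ye et al. [9] rule out constant factors for both selection and attack.

### B. Rounding and Reweighting

Allen-Zhu et al. [10] and Lau and Zhou [11] round fractional designs while preserving a lower bound on the information matrix. Their overhead depends on the dimension, and such a lower bound need not survive deletions. Deletions lead to truncated quadratic sums, for which Jambulapati et al. [12] give weighted sparsifiers of nearly linear size in the dimension, under boundedness assumptions. Logarithmic losses were recently removed for $\ell_1$ sparsifiers [13] and abelian Cayley graphs [14]. The use of characters in [14] suggested the cosines in our Lemma 2, although our argument is different.

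We also borrow several standard ideas. Lemma 1 is in the spirit of knapsack-cover inequalities [15], the outer loop is a reweighting scheme as in [16], [17], and the merging of levels follows [18]. Lemma 2 uses symmetrization and contraction [19].

## III. Problem Formulation

*Notation.* We write $\|\cdot\|$ for the Euclidean norm and $|p|=\sum_i p_i$ for a nonnegative vector $p$. PSD means positive semidefinite. The *precision* is the reciprocal of the posterior variance.

### A. Gaussian Process Regression

Let $\theta$ be a standard Gaussian vector in $\mathbb R^d$. The target is $Y=\langle y,\theta\rangle$ with $y\ne0$, and sensor $i$ reports
$$X_i=\langle u_i,\theta\rangle+\nu_i,\qquad \|u_i\|^2\le\kappa .$$
Here $\kappa>0$, and the noises $\nu_i$ are standard Gaussians, independent of each other and of $\theta$.

After rescaling, this describes any Gaussian process observed with independent noise and signal-to-noise ratio at most $\kappa$. It also includes every nonsingular instance of [1]. Indeed, if the joint correlation matrix has least eigenvalue $\lambda_{\min}$, then independent noise of variance $\lambda_{\min}$ can be split off each observation, and $\kappa=1/\lambda_{\min}$ suffices.

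For a set $T$ of sensors, let $M_T=I+\sum_{i\in T}u_iu_i^\top$. Then $\sigma^2_{Y|T}=y^\top M_T^{-1}y$, and the Cauchy–Schwarz inequality gives
$$\frac1{\sigma^2_{Y|T}}=\min_{f:\,\langle y,f\rangle=1}\Big(\|f\|^2+\sum_{i\in T}\langle u_i,f\rangle^2\Big).\tag{1}$$
The minimizer is $f_T=M_T^{-1}y/\sigma^2_{Y|T}$.

### B. Resilient Observation Selection

There is a set $V$ of $n$ candidates and a disjoint set $P$ of installed sensors. Installed sensors are free but can be attacked. The problem of [1] is the case $P=\emptyset$. For $S\subseteq V$ and $N\ge1$, define
$$W_K(S)=\max_{|A|\le K}\sigma^2_{Y|(P\cup S)\setminus A},\qquad \mathrm{OPT}=\min_{|S|\le N}W_K(S).$$

*Definition 1: Attacker.* In each *round*, the designer proposes $S\subseteq V$, and the attacker returns $A\subseteq P\cup S$ with $|A|\le K$. The reply may depend on the entire past, including the designer's random choices. The attacker is *$\beta$-approximate* if it always achieves $\sigma^2_{Y|(P\cup S)\setminus A}\ge W_K(S)/\beta$. It is *optimal* if $\beta=1$.

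## IV. Analysis

Section IV-A extracts an inequality from one attack. Section IV-B gives the limits on selection and the algorithm. Section IV-C treats cases that need no oracle.

Given $0<\delta\le1$ and $\varepsilon>0$, the algorithm uses the parameters
$$a=\frac\delta{20},\qquad \lambda=\frac{4\kappa}{a^4},\qquad \gamma=\frac{1+a}{1-a},$$
$$\rho=\frac{\gamma}{1-3a}\Big(1+2a+\frac1{a(1+\varepsilon)}+\frac{\lambda}{a\varepsilon}\Big),\qquad m=\rho N.\tag{2}$$

### A. What an Attack Reveals

For PSD matrices $G$ and $Q$, define
$$J_G(T)=\operatorname{tr}G+\sum_{i\in T}u_i^\top Gu_i,\qquad \varphi_i(Q)=\frac{u_i^\top Qu_i}{1+u_i^\top Qu_i}.$$

*Definition 2: Challenge.* A *challenge* to $S$ is a pair $(A,G)$, where $A\subseteq P\cup S$ and $G\neq0$ is PSD. Its *value* is $J=J_G((P\cup S)\setminus A)$. A selection $S^*$ *beats* the challenge if
$$J_G((P\cup S^*)\setminus B)>(1+\varepsilon)J\quad\text{for every set }B\text{ with }|B|\le|A|.$$

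An attack $A$ with survivors $T=(P\cup S)\setminus A$ gives the challenge $(A,f_Tf_T^\top)$. By (1), its value is $1/\sigma^2_{Y|T}$, and $J_G(T')\ge1/\sigma^2_{Y|T'}$ for every $T'$. Hence
$$\sigma^2_{Y|T}>(1+\varepsilon)W_{|A|}(S^*)\ \Longrightarrow\ S^*\text{ beats }(A,f_Tf_T^\top).\tag{3}$$

In the next lemma, $H$ will be the set of sensors that the algorithm selects with certainty.

*Lemma 1:* Let $H\subseteq S$, and let $(A,G)$ be a challenge to $S$ with value $J$. Put
$$j=|A\cap(S\setminus H)|,\qquad b=\sum_{i\in S\setminus(H\cup A)}u_i^\top Gu_i,\qquad Q=\frac{(j+1)\,G}{a(b+\varepsilon J)}.\tag{4}$$
Then
$$\sum_{i\in S\setminus H}\varphi_i(Q)\le(j+1)\Big(1+\frac1{a(1+\varepsilon)}\Big),\qquad \operatorname{tr}Q\le\frac{j+1}{a\varepsilon}.\tag{5}$$
Moreover, every $S^*$ that beats the challenge satisfies
$$\sum_{i\in S^*\setminus H}\varphi_i(Q)\ge(1-a)(j+1).\tag{6}$$

*Proof:* Each of the $j$ attacked sensors in $S\setminus H$ has $\varphi_i(Q)\le1$. For the others, use $\varphi_i(Q)\le u_i^\top Qu_i$ and $b\le J$. This gives the first bound in (5). The second follows from $\operatorname{tr}G\le J$.

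For (6), let $q_i=a\,u_i^\top Qu_i$. Let $B_0$ consist of the $j$ sensors of $S^*\setminus H$ with the largest $q_i$, or all of them if there are fewer. The set $B=(A\cap(P\cup H))\cup B_0$ has size at most $|A|$. Since $J_G((P\cup H)\setminus A)=J-b$,
$$(1+\varepsilon)J<J_G((P\cup S^*)\setminus B)\le J-b+\sum_{i\in S^*\setminus(H\cup B_0)}u_i^\top Gu_i .$$
Thus the numbers $q_i$ with $i\in S^*\setminus(H\cup B_0)$ sum to at least $j+1$. If one of them is at least 1, then $j+1$ sensors of $S^*\setminus H$ have $q_i\ge1$. Otherwise, truncating them at 1 changes nothing. In both cases, $\sum_{i\in S^*\setminus H}\min(q_i,1)\ge j+1$. Finally,
$$\varphi_i(Q)=\frac{q_i}{a+q_i}\ge(1-a)\min(q_i,1).\qquad\blacksquare$$

### B. The Selection Problem

#### 1) Computational Complexity

We first establish what an algorithm cannot do. The algorithms in the following theorem may be randomized, with expected polynomial running time and an output that always meets the guarantee.

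*Theorem 1:* Fix a rational $\kappa>0$, allow installed sensors, and assume NP $\ne$ RP. No algorithm achieves any of the following.

(a) For a fixed rational $0<\varepsilon\le\kappa/12$, given an optimal attacker: $|S|\le\kappa N/(10\varepsilon)$ and $W_K(S)\le(1+\varepsilon)\mathrm{OPT}$.

(b) For fixed $\beta>1$ and $\Gamma\ge1$, given any $\beta$-approximate attacker: $|S|\le N$ and $W_K(S)\le\Gamma\cdot\mathrm{OPT}$.

(c) For a fixed $c\ge1$ and all sufficiently large $N$, given no attacker: $|S|\le N^c$ and $W_K(S)\le\sqrt N\cdot\mathrm{OPT}$.

The Appendix contains the proof.

#### 2) Rounding with Repairs

A random sample can represent a fractional selection poorly in many directions. The next lemma bounds the combined size of these defects, however many there are.

*Lemma 2:* Let $R$ contain each $i\in V$ independently with probability $\pi_i$. There is a function $Z=Z(R)\ge0$ with $\mathbb EZ\le\kappa|\pi|/\lambda$ and the following property. For every finite sequence of PSD matrices $Q_1,\dots,Q_s$, the numbers $h_i=1-\prod_t(1-\varphi_i(Q_t))$ satisfy
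$$\sum_{i\notin R}\pi_ih_i\le\sum_{i\in R}(1-\pi_i)h_i+\lambda\sum_t\operatorname{tr}Q_t+Z.\tag{7}$$

*Proof:* Let $\psi(r)=1-\cos r$, and define
$$Z=\sup_{g\in\mathbb R^d}\Big\{\sum_i(\pi_i-\mathbf 1_R(i))\,\psi(\langle u_i,g\rangle)-\frac\lambda2\|g\|^2\Big\}.$$
Taking $g=0$ shows that $Z\ge0$.

To prove (7), fix $R$ and the matrices. Let $g=\sum_t\sqrt{2\xi_t}\,Q_t^{1/2}\zeta_t$, where the $\xi_t$ are exponential with mean 1, the $\zeta_t$ are standard Gaussian vectors, and all are independent. Then
$$\mathbb E\cos\langle u_i,g\rangle=\prod_t\mathbb E\,e^{-\xi_tu_i^\top Q_tu_i}=\prod_t\frac1{1+u_i^\top Q_tu_i}=1-h_i,$$
and $\mathbb E\|g\|^2=2\sum_t\operatorname{tr}Q_t$. Averaging the expression in braces over this $g$ gives (7).

To bound $\mathbb EZ$, take an independent copy $R'$ of $R$ and let $\Delta_i=\mathbf 1_{R'}(i)-\mathbf 1_R(i)$. By Jensen's inequality,
$$\mathbb EZ\le\mathbb E\sup_g\Big\{\sum_i\Delta_i\psi(\langle u_i,g\rangle)-\frac\lambda2\|g\|^2\Big\}.$$
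Since $\psi$ is 1-Lipschitz, any functions $F$ and $\ell$ satisfy
$$\begin{aligned}\sup(F+\psi\circ\ell)+\sup(F-\psi\circ\ell)&\le\sup_{g,g'}\big\{F(g)+F(g')+|\ell(g)-\ell(g')|\big\}\\&=\sup(F+\ell)+\sup(F-\ell).\end{aligned}$$
The $\Delta_i$ are independent and symmetric, so we may remove $\psi$ from one term at a time without decreasing the expectation. Therefore
$$\mathbb EZ\le\frac{\mathbb E\|\sum_i\Delta_iu_i\|^2}{2\lambda}=\frac1\lambda\sum_i\pi_i(1-\pi_i)\|u_i\|^2\le\frac{\kappa|\pi|}\lambda.\qquad\blacksquare$$

Our rounding procedure moves poorly represented weight to levels that are sampled more densely. Level $k$ holds at most $ma^{2k}$ weight and is oversampled by a factor $a^{-k}$, so the sample sizes form a geometric series.

*Definition 3: Rounding Procedure.* The input is $p\in[0,1]^V$ with $|p|\le m$. Let $L\ge1$ be the least integer with $ma^{2L}\le a$. The procedure keeps nonnegative vectors $w^0,\dots,w^L$ that sum to $p$, and we write $\tau_k=\sum_{l\ge k}|w^l|$. Each level $k<L$ also has a probability vector $\pi^k$ and a sample $R_k$.

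The operation REBUILD$(k)$ does the following.

- It moves all weight from the levels $l>k$ to level $k$ and empties their samples.
- It sets $\pi^k_i=\min(1,a^{-k}w^k_i)$.
- It draws $R_k$ with independent inclusion probabilities $\pi^k$, repeating until $|R_k|\le(1+a)ma^k$.

Level $k$ *passes* a PSD matrix $Q$ if
$$a^{-k}\sum_{i\notin R_k}w_i^k\varphi_i(Q)\le(1+a)\Big(\sum_{i\in R_k}(1-\pi^k_i)\varphi_i(Q)+\lambda\operatorname{tr}Q\Big)+a.\tag{8}$$

The procedure runs as follows.

1. Put all weight on level 0, and call REBUILD$(0)$.
2. Propose $S=\bigcup_{k<L}R_k$, and receive a PSD matrix $Q$.
3. If every level $k<L$ passes $Q$, **return** $Q$.
4. Otherwise, *repair* one failing level $k$: for every $i\notin R_k$, move the fraction $\varphi_i(Q)$ of $w_i^k$ to $w_i^L$.
5. If $\tau_{l+1}>ma^{2l+2}$ for some $0\le l<L$, call REBUILD$(l)$ for the least such $l$.
6. Go to step 2.

*Lemma 3:* Let $H=\{i:p_i=1\}$, and let the matrices $Q$ depend arbitrarily on the past. Every proposal satisfies $H\subseteq S$ and $|S|\le\gamma m$. The expected number of proposals is at most $1+m^2$. The final $S$ and $Q$ satisfy
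$$\sum_{i\notin H}p_i\varphi_i(Q)\le\gamma\Big(\sum_{i\in S\setminus H}\varphi_i(Q)+\lambda\operatorname{tr}Q+2a\Big).\tag{9}$$

*Proof:* **Invariants.** REBUILD$(l)$ leaves $\tau_0,\dots,\tau_l$ unchanged and sets the later sums to zero. By the choice of $l$ in step 5, we have $\tau_k\le ma^{2k}$ for all $k$ whenever a sample is drawn or a proposal is made. In particular, $|\pi^k|\le ma^k$, and $|w^L|\le a$ at each proposal.

Summing the bounds on $|R_k|$ gives $|S|\le\gamma m$. We always have $\pi^0=p$, so $H\subseteq R_0$. The weight of a sensor in $H$ therefore never leaves level 0, and $R_k\cap H=\emptyset$ for $k\ge1$.

**The final inequality.** Write $\varphi_i=\varphi_i(Q)$. Multiply (8) by $a^k$, sum over $k<L$, and add $|w^L|\le a$. This gives
$$\sum_{i\notin S}p_i\varphi_i\le(1+a)\sum_{i\in S\setminus H}\Big(1-p_i+\frac a{1-a}\Big)\varphi_i+\gamma\lambda\operatorname{tr}Q+\frac a{1-a}+a.$$
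Now add $\sum_{i\in S\setminus H}p_i\varphi_i$ to both sides. The coefficient of each $\varphi_i$ on the right is at most $(1+a)(1+\frac a{1-a})=\gamma$, which proves (9).

**Repairs to one sample.** Consider a sample $R=R_k$ drawn with probabilities $\pi=\pi^k$, until it is redrawn or emptied. During this time level $k$ receives no weight. Suppose that it has been repaired with matrices $Q_1,\dots,Q_s$.

For $i\notin R$ we have $\pi_i<1$. Thus $a^{-k}w_i^k$ starts at $\pi_i$, and repair $t$ multiplies it by $1-\varphi_i(Q_t)$. The left sides of the $s$ failed tests (8) therefore telescope to
$$D=\sum_{i\notin R}\pi_ih_i,$$
with $h_i$ as in Lemma 2. The total weight moved is $a^kD$. Summing the failed tests and using $\sum_t\varphi_i(Q_t)\ge h_i$ and (7), we get
$$D\ge(1+a)(D-Z)+as,\qquad\text{so}\qquad D+s\le\frac{1+a}aZ.$$
This holds for every sequence of matrices, so adaptivity does not matter.

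By Markov's inequality, a draw is accepted with probability at least $a/(1+a)$. Since $Z\ge0$, conditioning on acceptance multiplies the bound on $\mathbb EZ$ by at most $(1+a)/a$. Given the history before the rebuild, we obtain
$$\mathbb E(D+s)\le\Big(\frac{1+a}a\Big)^2\frac{\kappa ma^k}\lambda\le\frac{ma^{k+2}}2.\tag{10}$$

**Counting rebuilds.** Truncate the run after an arbitrary fixed number of proposals, so that all expectations are finite. Let $E_k$ be the expected number of calls to REBUILD$(k)$.

The sum $\tau_{k+1}$ is zero initially and after each such call. It grows only through repairs at levels $l\le k$. It must exceed $ma^{2k+2}$ before step 5 calls REBUILD$(k)$. By (10), each sample at level $l$ moves expected weight at most $ma^{2l+2}/2$. Hence
$$(E_k-\mathbf 1_{k=0})\,ma^{2k+2}\le\sum_{l\le k}E_l\,\frac{ma^{2l+2}}2.$$
For $C_k=\sum_{l\le k}a^{2l}E_l$, this says that $C_0\le2$ and $C_k\le2C_{k-1}$. Thus $C_{L-1}\le2^L$. By (10) again, the expected number of repairs is at most
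$$\sum_{k<L}E_k\frac{ma^{k+2}}2\le ma^2\Big(\frac2a\Big)^{L-1}\le ma^2a^{-2(L-1)}\le m^2.$$
The last step uses $ma^{2(L-1)}>a$. Monotone convergence removes the truncation. Every proposal except the last causes one repair, which completes the proof. ∎

#### 3) Algorithm for Resilient Selection

*Definition 4: Selection Algorithm.*

1. Set $x_i=N/n$ for every $i\in V$.
2. Repeat the following *phase* $\lfloor a^{-2}N\ln n\rfloor+1$ times.
   - Set $p_i=\min(1,\rho x_i)$ and $H=\{i:p_i=1\}$.
   - Run the rounding procedure on $p$. Submit each proposal $S$ to the attacker, form the challenge $(A,f_Tf_T^\top)$, and give the procedure the matrix $Q$ from (4).
   - With the returned $Q$, multiply $x_i$ by $1+a\varphi_i(Q)$ for every $i\notin H$. Rescale $x$ so that $|x|=N$.
3. **Return** the proposal with the smallest observed variance after its attack.

*Lemma 4:* Run the algorithm with arbitrary challenges to its proposals. No selection $S^*$ with $|S^*|\le N$ beats all of them.

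*Proof:* Suppose that $S^*$ does. The potential $\Psi=\sum_{i\in S^*}\ln(x_i/N)$ is initially at least $-N\ln n$ and is never positive.

Consider the last challenge of a phase, with $j$ and $Q$ as in (4). Outside $H$ we have $p_i=\rho x_i$, so (9), (5), and (2) give
$$\sum_{i\notin H}x_i\varphi_i(Q)\le(1-3a)(j+1).$$
For $t\in[0,1]$ we have $\ln(1+at)\ge a(1-a)t$. By (6), the phase therefore increases $\Psi$ by at least
$$a(1-a)^2(j+1)-N\ln\Big(1+\frac{a(1-3a)(j+1)}N\Big)\ge a(j+1)\big((1-a)^2-(1-3a)\big)\ge a^2.$$
The total increase exceeds $N\ln n$, a contradiction. ∎

We can now prove the main result.

*Theorem 2:* Consider the model of Section III, with any $K$ and any set of installed sensors. Let $0<\delta\le1$, $\varepsilon>0$, and
$$\alpha=1+\delta+\frac{c_0}{\delta^5}\Big(\frac\kappa\varepsilon+\frac1{1+\varepsilon}\Big),$$
where $c_0$ is an absolute constant. Against every attacker, the algorithm proposes only selections of at most $\alpha N$ sensors and stops after an expected $O(\alpha^2\delta^{-2}N^3\log 2n)$ rounds. In at least one round,
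$$\sigma^2_{Y|(P\cup S)\setminus A}\le(1+\varepsilon)\,\mathrm{OPT}.$$
If the attacker is $\beta$-approximate, then the returned selection satisfies
$$W_K(S)\le\beta(1+\varepsilon)\,\mathrm{OPT}.$$

*Proof:* Lemma 3 bounds the size of each proposal by $\gamma\rho N$. Since $a\le1/20$,
$$\frac{\gamma^2(1+2a)}{1-3a}\le\frac1{1-9a}\le1+20a=1+\delta .$$
Hence
$$\gamma\rho\le1+\delta+\frac2{a(1+\varepsilon)}+\frac{8\kappa}{a^5\varepsilon}\le\alpha$$
for $c_0=8\cdot20^5$. Each phase takes at most $1+m^2\le1+\alpha^2N^2$ rounds in expectation, which gives the bound on rounds.

Let $S^*$ attain OPT. By Lemma 4, it fails to beat some challenge. By (3), the variance in that round is at most $(1+\varepsilon)W_{|A|}(S^*)\le(1+\varepsilon)\mathrm{OPT}$. The returned selection has an observed variance that is no larger. With a $\beta$-approximate attacker, its worst-case variance is at most $\beta$ times the observed one. ∎

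Taking $\delta=1$ gives the first row of the table in Section I. Replacing $\delta$ by $\delta/2$ and taking $\varepsilon=64c_0(1+\kappa)/\delta^6$ gives the second.

Only the running time is random; the bounds on size and variance always hold. Each round takes an expected polynomial number of arithmetic operations. For rational data and parameters, all weights are rational, with lengths polynomial in the input size and the number of rounds. Restarting whenever the number of rounds exceeds twice its expected bound therefore gives expected time polynomial in the input size, $\alpha$, and $1/\delta$.

#### 4) Several Requirements at Once

The experiments in [1] also ask how a resilient selection performs when there is no attack. Lemma 4 allows the target and the attack size to change in every round, so such demands can be imposed together.

A *requirement* is a triple $(Y',k,v)$, where $Y'$ is a linear function of $\theta$. It asks that the posterior variance of $Y'$ be at most $v$ after any $k$ removals.

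*Corollary 1:* Suppose that some selection of at most $N$ sensors meets every requirement in a given family, which may be infinite. Suppose that an oracle returns a requirement and an attack that violate it by a factor greater than $1+\varepsilon$, whenever these exist. Within the bounds on size and rounds of Theorem 2, the algorithm proposes a selection that meets all requirements up to the factor $1+\varepsilon$.

*Proof:* Form each challenge from the returned target and attack. By (3), the assumed selection beats every such challenge. By Lemma 4, the oracle must eventually find no violation. ∎

The proof of Theorem 2 also applies with the variance replaced by $1/\Phi(M_T)$, where $\Phi(M)=\min_{G\in\mathcal G}\operatorname{tr}(GM)$ for a set $\mathcal G$ of nonzero PSD matrices. One uses a minimizing $G$ in each challenge. This covers the trace, the largest eigenvalue, and the $d$th root of the determinant of the posterior covariance.

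### C. Special Cases: Small Attacks and Markov Trees

Call an instance a *Markov tree* if the underlying variables form a tree rooted at $Y$ with the following structure. Each child $c$ equals $\omega_c$ times its parent plus an independent Gaussian of variance $s_c^2$. Each sensor reads one node with independent noise. Unlike the covariance trees of [1], such a model can have all pairs of variables correlated.

*Theorem 3:* If $K$ is constant, or if the instance is a Markov tree and $K$ is arbitrary, then a selection with $|S|\le\alpha N$ and $W_K(S)\le(1+\varepsilon)\mathrm{OPT}$ can be found without an oracle. The expected time is polynomial in the input size, $\alpha$, and $1/\delta$.

*Proof:* By Theorem 2, it suffices to compute optimal attacks. For constant $K$, enumerate them.

In a Markov tree, let $I_v$ be the Fisher information about node $v$ in the surviving readings from its subtree. Let $I_v^0$ be the sum of the inverse noise variances of the survivors at $v$ itself. Conditional independence gives
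$$I_v=I_v^0+\sum_{c\text{ child of }v}\frac{\omega_c^2I_c}{1+s_c^2I_c},\qquad \frac1{\sigma^2_{Y|T}}=\frac1{\sigma_Y^2}+I_{\rm root}.$$
Each summand is nondecreasing in $I_c$. For every $k\le K$, the least value of $I_v$ after at most $k$ removals can therefore be computed from the leaves upward by $(\min,+)$ convolution. At each node, the least noisy sensors are removed first. ∎

## V. Conclusion

For Gaussian models with independent noise and bounded signal-to-noise ratio, a method for finding near-optimal attacks yields a method for near-optimal resilient design. The required factor of extra sensors does not grow with the size of the attack. With installed sensors, its dependence on the signal-to-noise ratio and the accuracy is optimal up to a constant, unless NP = RP.

Our constants are large, and we have not evaluated the algorithm experimentally. We leave open the best dependence on $\delta$, and whether the overhead $\kappa/\varepsilon$ is necessary for a single target with no installed sensors.

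## Appendix: Proof of Theorem 1

We use two published results.

- For every $k\ge3$, approximating minimum vertex cover in $k$-uniform hypergraphs within any constant smaller than $k-1$ is NP-hard [20].
- If a randomized polynomial-time algorithm finds the satisfying assignment of every formula that has exactly one, then NP = RP [21].

We specify a sensor by its linear form $f\mapsto\langle u_i,f\rangle$ in (1). The square roots below correspond to rational noise variances.

### A. Encoding Scenarios

Let $U$ be a set of *types*, with the same number of candidates of each type. A *scenario* $e\in\{1,\dots,s\}$ consists of a rational vector $h^e\in[0,\frac12]^U$ and an integer $j_e\ge0$ given in unary. For a selection $S$, list the numbers $(h^e_{\mathrm{type}(i)})^2$ for $i\in S$ and discard the $j_e$ largest. Let $\mathrm{trim}_e(S)$ be the sum of the rest, and put
$$F_e(S)=1+\|h^e\|^2+\kappa\,\mathrm{trim}_e(S).$$

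*Lemma 5:* Fix $0<\eta<\kappa/2$. In polynomial time one can build an instance with these candidates and signal-to-noise ratio at most $\kappa$ such that, for every $S$:

(i) for each $e$, an explicit attack $A_e$ leaves precision at most $F_e(S)$;

(ii) every attack leaves precision at least $\min_eF_e(S)-\eta$;

(iii) if all $j_e=0$, then one of the attacks $A_e$ is optimal.

*Proof:* Give $f$ a coordinate $z_e$ for each scenario and a coordinate $t_v$ for each type. Set $\langle y,f\rangle=\sum_ez_e$ and $K=r$, where $r\ge4\max_ej_e$ is chosen below. A candidate of type $v$ has form $\sqrt\kappa\,t_v$. Install the following sensors:

- for each $e$, a *group* of $r-j_e$ sensors with form $\sqrt\kappa\,z_e$;
- for each $v$, $2r$ sensors with form $\sqrt{\kappa/(1+s)}\,(t_v-\sum_eh^e_vz_e)$.

Let $f^e$ have $z_e=1$, all other $z$-coordinates zero, and $t=h^e$. The attack $A_e$ removes group $e$ and the candidates discarded in $\mathrm{trim}_e(S)$. Substituting $f^e$ in (1) proves (i).

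Now take any attack. Let $e$ be a group that loses the most sensors, and let $\ell$ of its sensors survive. We claim that the precision is at least
$$F_e(S)+\tfrac34\kappa\,\mathbf 1_{\ell\ge1}-\eta.\tag{11}$$
This is immediate if the precision exceeds $\Lambda=1+|U|+\kappa(n+1)$, so assume that it does not.

Every other group keeps at least $r/4$ sensors, and each set of $2r$ sensors keeps at least $r$. The minimizer $f$ in (1) therefore satisfies
$$z_{e'}^2\le\frac{4\Lambda}{\kappa r}\quad(e'\ne e),\qquad\Big(t_v-\sum_{e'}h_v^{e'}z_{e'}\Big)^2\le\frac{(1+s)\Lambda}{\kappa r}.$$
Since $\sum_{e'}z_{e'}=1$, it follows that $\|f-f^e\|\le\mathrm{poly}(n,s)/\sqrt r$.

In (1), keep only $\|f\|^2$, the surviving candidates, and $\min(\ell,n+1)$ survivors of group $e$. For a polynomially large $r$, replacing $f$ by $f^e$ changes this sum by at most $\eta$. Each kept survivor of group $e$ then contributes $\kappa$. The attack removes at most $j_e+\min(\ell,n)$ candidates, and each removal beyond $j_e$ costs at most $\kappa/4$. This proves (11), and hence (ii).

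By (11) and (i), an optimal attack has $\ell=0$. If $j_e=0$, this uses the whole budget, so the attack is $A_e$. ∎

### B. Part (a)

Let $k$ be the largest perfect square that is at most $\kappa/(3\varepsilon)$. Then $k\ge4$ and $9k/4\ge(\sqrt k+1)^2>\kappa/(3\varepsilon)$. Hence $k-1\ge3k/4>\kappa/(9\varepsilon)$.

Given a $k$-uniform hypergraph, create one type and one candidate per vertex. For each edge $e$, create a scenario with $h^e=\mathbf 1_e/\sqrt k$ and $j_e=0$. Then $F_e(S)=2+\kappa|S\cap e|/k$. Apply Lemma 5 with $\eta=\varepsilon/2$. By (iii), an optimal attacker can be simulated in polynomial time.

A vertex cover has worst-case precision at least $2+3\varepsilon-\eta>2(1+\varepsilon)$. Any other selection has worst-case precision at most 2. When $N$ is the minimum cover size, the assumed algorithm must therefore return a cover of size at most $\kappa N/(10\varepsilon)$. Trying every $N$ and keeping the smallest cover contradicts [20]. ∎

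### C. Part (b)

We may assume that $\Gamma$ is an integer. Let $k=4\Gamma+2$, and take a $k$-uniform hypergraph with $q$ vertices and minimum cover size $c^*\ge1$. We may assume that $c^*$ is known, by trying every value. Put
$$\mu=\lceil16\Gamma/\kappa\rceil,\quad M=\mu q^2,\quad q'=2k\Gamma q,\quad j=\mu q'^2,\quad N=q(j+\mu)+c^*M.$$
Each vertex $v$ has two types, $v^+$ and $v^-$, with $j+M$ candidates each. There are two kinds of scenarios, in which unlisted entries are zero.

- The scenario of a vertex $v$ has entry $1/2$ at $v^+$ and $1/(2q)$ at $v^-$. It discards $j$ terms.
- The scenario of an edge has entry $1/(2q')$ at $v^-$ for each of its vertices $v$. It discards nothing.

All these vectors have norm at most 1. Apply Lemma 5 with $\eta\le1-1/\beta$. Since $F_e\ge1$, the attack $A_e$ with the least $F_e(S)$ is $\beta$-approximate.

Select $j+M$ candidates of type $v^-$ for each $v$ in a minimum cover, and $j+\mu$ of type $v^+$ for every other $v$. These $N$ sensors make every trimmed sum at least $\mu/4$, so $1/\mathrm{OPT}\ge\kappa\mu/4$. By (i), the algorithm's output has $F_e(S)\ge\kappa\mu/(4\Gamma)$ in every scenario. Since $2\le\kappa\mu/(8\Gamma)$, all its trimmed sums are at least $\mu/(8\Gamma)$.

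Let $s_v^\pm$ count the selected sensors of type $v^\pm$, and let $o_v=s_v^++s_v^--j$. The vertex scenarios force $o_v>0$ for every $v$. Each edge scenario forces $\sum_{v\in e}s_v^-\ge j/(2\Gamma)$, so the edge has a vertex with $s_v^-\ge M$. For this vertex there are two cases.

- If $s_v^+\ge j$, then $o_v\ge M$.
- Otherwise, its trimmed sum equals $o_v/(4q^2)$, so $o_v\ge M/(2\Gamma)$.

The vertices with $o_v\ge M/(2\Gamma)$ thus form a cover. Since $\sum_vo_v\le q\mu+c^*M\le2c^*M$, there are at most $4\Gamma c^*=(k-2)c^*$ of them. This contradicts [20]. ∎

### D. Part (c)

Over $\{0,1\}$, the equation $z_1+z_2+2z_3-z_4=2$ forces $z_3=\mathrm{NAND}(z_1,z_2)$ and determines $z_4$. By [21], it therefore suffices to solve a linear system with bounded integer coefficients that has exactly one solution in $\{0,1\}^q$.

Choose a sufficiently large $N$, polynomial in $q$, with $\sqrt N>8(q+1)/\kappa$. We keep a list of at most $N^c$ prefixes of equal length that contains the prefix of the solution. Extending each prefix by one bit doubles the list. We show how to prune it back to size $N^c$. After $q$ such steps, we check the remaining assignments directly.

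For each prefix $l$, let $B_lz=b_l$ be the system together with equations that fix that prefix. Exactly one of these systems, with index $l^*$, has a Boolean solution. Give $f$ a block of coordinates $(t_l,z_{l,1},\dots,z_{l,q})$ for each $l$. Set $\langle y,f\rangle=\sum_lt_l$ and $K=qr$, with $r$ chosen below. Block $l$ has $N$ candidates with form $\sqrt\kappa\,t_l$, and the following installed sensors:

- for each $i$, two groups of $r$ sensors, with forms $\sqrt{\kappa/2}\,z_{l,i}$ and $\sqrt{\kappa/2}\,(t_l-z_{l,i})$;
- for each nonzero row of $B_lz_l-t_lb_l$, $(q+1)r$ sensors with that form, scaled to squared norm $\kappa$.

Suppose that $S$ contains no candidate of block $l^*$. Set $t_{l^*}=1$, set $z_{l^*}$ to the solution, and set all other coordinates to zero. The forms that do not vanish at this $f$ make up exactly $q$ groups. Removing them leaves precision at most $\|f\|^2\le q+1$.

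Next, let $S^*$ consist of the $N$ candidates of block $l^*$. We claim that every attack on $S^*$ leaves precision at least $\kappa N/8$. Suppose that some attack does not, and let $f$ be the minimizer in (1).

Call a group *depleted* if fewer than $r/(q+1)$ of its sensors survive. At most $q$ groups are depleted. The unscaled forms of all other groups and of all rows have absolute value at most $\xi$ at $f$, where $\xi$ is a polynomial in the input size divided by $\sqrt r$. We take $r$ polynomially large, so that $\xi$ is a sufficiently small inverse polynomial.

If a block has an index $i$ for which neither group is depleted, then $|t_l|\le2\xi$. Since $\sum_lt_l=1$, some block $l$ must have a depleted group for every $i$. These are all the depleted groups, so $t_l\ge3/4$. Moreover, there is $\zeta\in\{0,1\}^q$ with $|z_{l,i}-t_l\zeta_i|\le\xi$ for every $i$. The bounds on the rows now give $\|B_l\zeta-b_l\|_\infty<1$. By integrality, $\zeta$ solves system $l$, so $l=l^*$.

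Each of the $qr$ sensors in the depleted groups, and each of the $N$ sensors of $S^*$, has $\langle u_i,f\rangle^2\ge\kappa/8$. At least $N$ of them survive, a contradiction. This proves the claim.

Thus $\mathrm{OPT}\le8/(\kappa N)$, and the assumed algorithm returns a selection with worst-case precision at least $\kappa\sqrt N/8>q+1$. This selection must contain a candidate of block $l^*$. Keeping only the blocks that it meets leaves at most $N^c$ prefixes, including the correct one. ∎
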